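\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\stay}{stay}
\DeclareMathOperator{\up}{up}

\title{Changes of Mind on Large Graphs:\\ A Threshold in the Voting Model with Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often an individual voter changes their mind in the voting model on graphs and graph limits with symmetric weights of both signs, as studied by Lee (2016). Suppose that initial opinions lie in $[-1,1]$, and that no such initial condition is ever carried outside $[-1-\eta,1+\eta]$. Nonnegative weights correspond to $\eta=0$. We show that the number of changes larger than $\eps$ made by a random voter has mean at most $4(1+\eta)/\eps^2$, and that its higher moments have a threshold at $\eps=2\eta+O(\eta^2)$. If $\eps>2\eta+3200\eta^2$ then every moment is bounded independently of the graph. If $\eps<2\eta$ then every moment above the first can be infinite on a graph limit. Without the assumption on all initial conditions, we construct a connected graph limit and a bounded solution which converges in mean square while almost every voter oscillates forever.
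\end{abstract}

\section{Introduction}\label{intro}

While a group moves towards agreement, how many times does one of its members change their mind? We study this question in the \emph{voting model}, in which each voter is attracted or repelled by every other voter according to a symmetric weight. Lee \cite{Lee}, following Medvedev \cite{Med}, studied consensus in this model on graph limits. He proposed that the opinion of a uniformly random voter in a bounded solution is a martingale, and so converges almost surely \cite[Proposition 5.7]{Lee}. This would answer our question, since the number of oscillations of a given size made by a bounded martingale has finite moments of all orders. The proposition turns out to be false, and we examine which of its consequences survive.

Our key result is a threshold. Suppose that the weights can amplify the largest absolute opinion by a factor of at most $M=1+\eta$. Start with opinions in $[-1,1]$, and let $N_\eps$ be the number of times that a random voter's opinion changes by more than $\eps$. The mean of $N_\eps$ is at most $4M/\eps^2$ (Theorem~\ref{mean}). If $\eps>2\eta+3200\eta^2$ then all of its moments are bounded, uniformly over graphs and graph limits (Theorem~\ref{key}). If $\eps<2\eta$ then its tail can be as heavy as any summable sequence, up to a constant factor (Theorem~\ref{heavy}). Thus, as $\eta\to0$, all moments above the first have the same asymptotic threshold $2\eta$. We also show that boundedness of a single solution does not make the voters settle at all (Theorem~\ref{never}).

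The paper is organised as follows. Section~\ref{model} defines the model and Section~\ref{count} bounds the mean of $N_\eps$. Sections~\ref{large} and~\ref{small} prove the two sides of the threshold. Section~\ref{ext} treats large and infinite amplification.

Theorems~\ref{mean} and~\ref{key} use little about graphs. With changes counted along rational times, their proofs apply to every semigroup of real self-adjoint operators on a probability space which fixes the constants and is uniformly bounded on $L_\infty$.

\subsection{Limitations and scope}

Earlier work on this model concerns consensus on finite signed graphs \cite{SAB}, consensus in norm on nonnegative graph limits \cite{BPS}, and the approximation of signed graphs by their limits \cite{PGF}. The results closest to ours come from analysis, where bounds on $N_\eps$ are called jump inequalities. For martingales they are due to Pisier and Xu \cite{PX} and Bourgain \cite{Bou}. Le Merdy and Xu \cite{LX} proved variational inequalities for analytic semigroups dominated by positive contractions. Mirek, Stein and Zorin-Kranich \cite{MSZ} proved the jump inequality on $L_q$, $1<q<\infty$, for symmetric Markov semigroups, which covers $\eta=0$. Recently Langowski, Mirek, Wright and Wr\'obel \cite[Theorem 5.1]{LMWW} obtained the $L_2$ jump inequality for monotone sequences of positive semidefinite sub-Markov operators by duality and telescoping.

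These results do not apply when some weights are negative. Our bound on the mean is a short argument of the same type as that of \cite{LMWW}, with positivity replaced by a norm bound. It has older relatives in Kaczmarz's theorem on orthogonal series with bounded Lebesgue functions \cite{Kac} and in Duncan's convergence theorems for nonpositive operators \cite{Dun}. The examples in Section~\ref{ext} adapt Menshov's divergent orthogonal series \cite{Men,KS}. Our main contribution is the threshold, for which we know of no precedent.

We locate the threshold only to first order in $\eta$, and Theorem~\ref{key} has content only for $\eta<1/40$. Its proof is by compactness and gives no explicit values for the moments. Our examples use widely separated time scales and describe the worst case.

\section{Voting model and changes of mind}\label{model}

A \emph{kernel} is a symmetric measurable function $W:[0,1]^2\to[-1,1]$, and a \emph{graphon} is a nonnegative kernel. We write $\lambda$ for Lebesgue measure, $[n]=\{1,\dots,n\}$, and $d_W(x)=\int_0^1W(x,y)\,dy$. The voting model with bounded measurable initial condition $g$ is
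\begin{equation}\label{IVP}
\frac{\partial u(x,t)}{\partial t}=\int_0^1W(x,y)\big(u(y,t)-u(x,t)\big)\,dy,\qquad u(x,0)=g(x).
\end{equation}
The Laplacian $Lf(x)=\int_0^1W(x,y)(f(x)-f(y))\,dy$ is bounded on every $L_q$ and self-adjoint on $L_2$. The solution is $u(\cdot,t)=T_tg$, where $T_t=e^{-tL}$. The exponential series defines $u(x,t)$ for every $x$ as a continuous function of $t$. Note that $T_t1=1$, and hence $\int T_tf=\int f$.

\begin{definition}
For $\eps>0$, the \emph{number of changes of mind} $N_\eps(x)$ of voter $x$ is the supremum of those $N$ for which there are times $0\le s_1<t_1\le s_2<\dots\le s_N<t_N$ with
\[
|u(x,t_i)-u(x,s_i)|>\eps\qquad\text{for all }i\in[N].
\]
\end{definition}

The times may be taken rational, so $N_\eps$ is measurable. If $N_\eps(x)$ is finite for every $\eps>0$ then $u(x,t)$ converges as $t\to\infty$.

\begin{definition}
The \emph{amplification} of $W$ is $M(W)=\sup_{t\ge0}\|T_t\|_{\infty\to\infty}$.
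\end{definition}

By symmetry $M(W)$ also bounds $T_t$ on $L_1$. By the uniform boundedness principle, it is finite exactly when all solutions of (\ref{IVP}) are bounded. Since $T_t1=1$, it equals $1$ exactly when every $T_t$ preserves positivity, that is, when $W\ge0$ almost everywhere.

\begin{Example}
Consider the kernel $W_r$ of \cite{Lee}, equal to $-1$ on $[0,r)^2$ and to $1$ elsewhere, where $0<r<\frac12$. If $\bar g$ and $\bar g_r$ are the averages of $g$ over $[0,1]$ and $[0,r)$ then
\[
T_tg=e^{-t}g+(1-e^{-t})\bar g+\big(e^{-(1-2r)t}-e^{-t}\big)(g-\bar g_r)\one_{[0,r)}.
\]
Hence $1<M(W_r)\le1+2r/(1-2r)$. A small quarrelling minority produces an amplification slightly above $1$.\hfill$\diamond$
\end{Example}

Finite graphs are a special case. Let $H$ be a loopless graph on $[n]$ with symmetric weights $\beta_{ij}\in[-1,1]$, and let $(L_Hf)_i=\frac1n\sum_j\beta_{ij}(f_i-f_j)$. Its \emph{pixel kernel} $W_H$ equals $\beta_{ij}$ on $I_i\times I_j$, where $I_1,\dots,I_n$ partition $[0,1]$ into equal intervals. If $\bar f_i$ is the average of $f$ on $I_i$ then
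\[
T_tf(x)=e^{-t(L_H)_{ii}}\big(f(x)-\bar f_i\big)+\sum_j(e^{-tL_H})_{ij}\,\bar f_j\qquad\text{for }x\in I_i.
\]
So step functions evolve according to the finite model. The spectral theorem and Jensen's inequality give $(e^{-tL_H})_{ii}\ge e^{-t(L_H)_{ii}}$, so the total coefficient of $\bar f_i$ is nonnegative. It follows that $M(W_H)=\sup_t\|e^{-tL_H}\|_{\infty\to\infty}$, and we may identify $H$ with $W_H$.

\section{Counting changes of mind}\label{count}

For a graphon, \cite[Theorem 1.5]{MSZ} applied to $T_h$ with $h\to0$ gives
\begin{equation}\label{MSZ}
\|\eps N_\eps^{1/2}\|_q\le C_q\|g\|_q\qquad\text{for }1<q<\infty.
\end{equation}
In this section we show that the case $q=2$ needs only finite amplification. Both of our upper bounds rest on the following lemma.

\begin{Lemma}\label{dual}
Let $M(W)\le M<\infty$. Take finitely many functions $f_i$ and times $0\le s_i\le t_i$ such that $\sum_i|f_i|\one_{[s_i,t_i)}(\tau)\le\theta$ almost everywhere, for every $\tau$. Then
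\[
\Big\|\sum_i(T_{s_i}-T_{t_i})f_i\Big\|_2^2\le4M\theta\sum_i\|f_i\|_1.
\]
\end{Lemma}

\begin{proof}
By interpolation $\|T_t\|_{2\to2}\le M$ for all $t$, so $L$ is positive semidefinite. List the times as $\tau_0<\dots<\tau_m$. The operators $\Delta_j=T_{\tau_{j-1}}-T_{\tau_j}$ are positive semidefinite and $\sum_j\Delta_j\le I$.

Let $a_j$ be the sum of those $f_i$ with $\tau_{j-1}\in[s_i,t_i)$, and put $a_0=a_{m+1}=0$. Then $|a_j|\le\theta$ and $\sum_j\|a_{j+1}-a_j\|_1\le2\sum_i\|f_i\|_1$. The function to be estimated is $F=\sum_j\Delta_ja_j$. By the Cauchy--Schwarz inequality,
\[
\|F\|_2^2=\sum_j\langle\Delta_ja_j,F\rangle\le\Big(\sum_j\langle\Delta_ja_j,a_j\rangle\Big)^{1/2}\|F\|_2.
\]
Summation by parts now gives
\[
\|F\|_2^2\le\sum_{j=1}^m\langle\Delta_ja_j,a_j\rangle
=\sum_{j=0}^m\big\langle a_{j+1}-a_j,\,T_{\tau_j}(a_{j+1}+a_j)\big\rangle
\le4M\theta\sum_i\|f_i\|_1.\qedhere
\]
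\end{proof}

\begin{Theorem}\label{mean}
If $M(W)<\infty$ then, for every bounded $g$ and every $\eps>0$,
\[
\int_0^1N_\eps(x)\,dx\le\frac{4M(W)\|g\|_2^2}{\eps^2}.
\]
In particular, if all solutions of (\ref{IVP}) are bounded then each of them converges almost everywhere.
\end{Theorem}

\begin{proof}
Let $N(x)$ count changes of mind with times restricted to a fixed finite set. For each $x$ choose $N(x)$ intervals which witness this count. There are finitely many possibilities, so the choice can be made measurably. Let $f_{s,t}(x)$ be the sign of $u(x,s)-u(x,t)$ if $[s,t)$ is chosen for $x$, and $0$ otherwise. Lemma~\ref{dual} with $\theta=1$ gives
\[
\eps\int N\le\Big\langle g,\sum_{s<t}(T_s-T_t)f_{s,t}\Big\rangle\le\|g\|_2\Big(4M(W)\int N\Big)^{1/2}.
\]
Rearrange, and let the finite set increase to the nonnegative rationals.
\end{proof}

\section{Large changes of mind}\label{large}

Theorem~\ref{mean} allows a proportion $1/m$ of the voters to change their minds about $m$ times. We now show that this cannot happen for changes slightly larger than $2\eta$, even if $1/m$ is replaced by any negative power of $m$.

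The idea is to follow the signed mass $T_t\one_A$, which records who influences a small set $A$ of restless voters. We divide $[0,1]$ into layers according to the density of this mass, with the densest layer on top. By Lemma~\ref{dual}, only mass moving to a lower layer can sustain oscillations, and at most a fraction $\eta$ of the mass can move to a higher layer. The number of layers grows with the power of $m$, so we need a bound on the downward flow which does not depend on that number. The next lemma provides one.

We write $\Lim$ for the limit of a bounded sequence along a fixed free ultrafilter. It is linear, preserves inequalities, and lies between the lower and upper limits.

\begin{definition}
A \emph{layered system} consists of seminormed spaces $X_0,X_1,\dots$, linear maps $S_{ji}:X_i\to X_j$ for $i<j$ with $S_{kj}S_{ji}=S_{ki}$, and linear projections $\Pi_1,\dots,\Pi_J$ on each $X_i$ such that
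\[
\sum_a\Pi_a=I,\qquad \Pi_a\Pi_b=0\ \ (a\ne b),\qquad\|\rho\|=\sum_a\|\Pi_a\rho\|.
\]
For $\rho\in X_i$ and $j>i$, let $\down_j(\rho)$, $\stay_j(\rho)$ and $\up_j(\rho)$ be the sums of $\|\Pi_bS_{ji}\Pi_a\rho\|$ over the pairs with $b<a$, $b=a$ and $b>a$, respectively.
\end{definition}

\begin{Lemma}\label{layers}
Let $0\le\eta\le1/40$ and $M=1+\eta$. Suppose that a layered system and linear functionals $\ell_j$ on $X_j$ satisfy, for all $i<j$ and $\rho\in X_i$,
\[
\text{\rm(a) }\|S_{ji}\rho\|\le M\|\rho\|,\qquad
\text{\rm(b) }\up_j(\rho)\le\eta\|\rho\|,\qquad
\text{\rm(c) }|\ell_j(S_{ji}\rho)|\le2\down_j(\rho).
\]
Then $\Lim_j|\ell_j(S_{j0}\rho)|\le(2\eta+930\eta^2)\|\rho\|$ for every $\rho\in X_0$.
\end{Lemma}

\begin{proof}
The functions $\down_j$, $\stay_j$ and $\up_j$ are seminorms, and (a) gives
\begin{equation}\label{budget}
\down_j(\rho)+\stay_j(\rho)+\up_j(\rho)\le M\|\rho\|.
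\end{equation}
For $\rho\in X_i$ write $\rho_j=S_{ji}\rho$ and define the seminorms
\[
\xi(\rho)=\Lim_j\Lim_k\down_k(\rho_j),\qquad\omega(\rho)=\Lim_j|\ell_j(\rho_j)|.
\]
Both are unchanged when $\rho$ is replaced by any $\rho_j$. Also $\xi(\rho)\le M^2\|\rho\|$, and $\omega\le2\xi$ by (c).

Let $\|\rho\|\le1$. For $i<j<k$ put
\[
d_{kj}=\down_k(\rho_j),\qquad s_{kj}=\stay_k(\rho_j),\qquad v_{kj}=\up_k(\rho_j),
\]
and let $d,s,v$ be the results of applying $\Lim_j\Lim_k$. Then
\[
d=\xi(\rho),\qquad d+s+v\le M^2,\qquad v\le\eta M.
\]
The part of $\rho_j$ which is found in the same layer at stage $k$ is
\[
\alpha_{kj}=\sum_a\Pi_aS_{kj}\Pi_a\rho_j\in X_k.
\]
It satisfies $\|\alpha_{kj}\|=s_{kj}$ and $\|\rho_k-\alpha_{kj}\|\le d_{kj}+v_{kj}$.

\emph{Step 1: little of $\alpha_{kj}$ moves down in the next step.}
For $m>k$ let $\alpha'=\sum_a\Pi_aS_{mk}\Pi_a\alpha_{kj}$. Then
\[
\alpha_{mj}-\alpha'=\sum_{a\ne b}\Pi_aS_{mk}\Pi_bS_{kj}\Pi_a\rho_j.
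\]
Estimating $S_{mk}$ by (b) when $b<a$, and by (a) when $b>a$, gives
\begin{equation}\label{return}
\|\alpha_{mj}-\alpha'\|\le\eta d_{kj}+Mv_{kj}.
\end{equation}
From this, and from (b) applied to $\rho_k-\alpha_{kj}$, we obtain
\begin{align*}
\stay_m(\alpha_{kj})&=\|\alpha'\|\ge s_{mj}-\eta d_{kj}-Mv_{kj},\\
\up_m(\alpha_{kj})&\ge v_{mk}-\eta(d_{kj}+v_{kj}).
\end{align*}
Apply (\ref{budget}) to $\alpha_{kj}$. Under $\Lim_j\Lim_k\Lim_m$ the numbers $s_{mj}$ and $v_{mk}$ become $s$ and $v$, so
\begin{align}
\kappa:=\Lim_j\Lim_k\Lim_m\down_m(\alpha_{kj})
&\le Ms-(s-\eta d-Mv)-(v-\eta d-\eta v)\notag\\
&=\eta(s+2d+2v)\le\eta(M^2+d+v).\label{kappa}
\end{align}
In particular $\kappa\le2\eta M^2$.

\emph{Step 2: little of $\alpha_{kj}$ moves down in later steps.}
By (b) and (\ref{return}),
\[
\|S_{mk}\alpha_{kj}-\alpha_{mj}\|\le\down_m(\alpha_{kj})+\eta s_{kj}+\eta d_{kj}+Mv_{kj}.
\]
The iterated limit of the right hand side is at most $4\eta M^2$. For $q>m$ we have
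\[
\down_q(S_{mk}\alpha_{kj})\le\down_q(\alpha_{mj})+M\|S_{mk}\alpha_{kj}-\alpha_{mj}\|.
\]
Applying $\Lim_j\Lim_k\Lim_m\Lim_q$ gives
\begin{equation}\label{later}
\Lim_j\Lim_k\xi(\alpha_{kj})\le\kappa+4\eta M^3\le6\eta M^3.
\end{equation}

\emph{Step 3: $\xi(\rho)\le20\eta\|\rho\|$ for every $i$ and every $\rho\in X_i$.}
We prove this by induction on $h$ for vectors with $\Pi_a\rho=0$ for all $a>h$. The case $h=0$ is trivial. Let $\rho$ be such a vector with $\|\rho\|\le1$. By (b), $\sum_{a>h}\|\Pi_a\rho_j\|\le\eta$. Write
\[
\rho_k=\alpha_{kj}+\beta+\gamma,\qquad\text{where}\quad\beta=\sum_{b<a\le h}\Pi_bS_{kj}\Pi_a\rho_j.
\]
The induction hypothesis applies to $\beta$, and $\|\beta\|\le d_{kj}$. Each term of $\gamma$ either moves up or starts above layer $h$, so $\|\gamma\|\le2\eta M$. Hence
\[
\xi(\rho)=\xi(\rho_k)\le\xi(\alpha_{kj})+20\eta\,d_{kj}+2\eta M^3.
\]
The iterated limit of $d_{kj}$ is $\xi(\rho)$ itself, and $20\eta\le\frac12$. So (\ref{later}) gives $\xi(\rho)\le8\eta M^3+\frac12\xi(\rho)$. Therefore $\xi(\rho)\le16\eta M^3\le20\eta$, which completes the induction.

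\emph{Step 4: conclusion.}
For any $\rho$ with $\|\rho\|\le1$ we now have $d+v\le22\eta$, so (\ref{kappa}) gives $\kappa\le\eta+25\eta^2$. By (c) and Step 3,
\[
\omega(\rho)\le\omega(\alpha_{kj})+\omega(\rho_k-\alpha_{kj})\le2\Lim_m\down_m(\alpha_{kj})+40\eta(d_{kj}+v_{kj}).
\]
Taking limits gives $\omega(\rho)\le2\kappa+880\eta^2\le2\eta+930\eta^2$.
\end{proof}

We can now prove our key result. We use the theorem of Chacon and Krengel \cite{CK} that every bounded operator $T$ on $L_1$ has a \emph{linear modulus}. This is a positivity preserving linear operator $|T|$ with the same norm such that $|Tf|\le|T|\,|f|$.

\begin{Theorem}\label{key}
Let $\eta\ge0$, $\eps>2\eta+3200\eta^2$ and $1\le p<\infty$. There is a finite constant $C(\eta,\eps,p)$ such that
\[
\int_0^1N_\eps(x)^p\,dx\le C(\eta,\eps,p)
\]
for every kernel with $M(W)\le1+\eta$ and every initial condition with $|g|\le1$.
\end{Theorem}

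\begin{proof}
Put $M=1+\eta$. If $\eta\ge1/40$ then $\eps>2M$ and $N_\eps=0$ almost everywhere, so assume that $\eta<1/40$. It suffices to show, for each positive integer $p$, that $\lambda\{N_\eps\ge n^2\}\le n^{-p}$ for all large $n$, uniformly in $W$ and $g$. Suppose instead that for infinitely many $n$ there are admissible $W$ and $g$ with
\[
\lambda\{N_\eps\ge n^2\}>n^{-p}.
\]
From now on $n$ runs through this infinite set, $\Lim_n$ refers to a free ultrafilter on it, and the dependence of all objects on $n$ is suppressed.

\emph{Random times.}
Each voter with $N_\eps\ge n^2$ has a \emph{schedule}, consisting of $n^2$ witnessing intervals with rational endpoints and the direction of change on each. There are countably many schedules. So there are finitely many disjoint sets of positive measure, called \emph{cells}, such that the voters of each cell share a schedule and the union $A$ of the cells has $\lambda(A)\ge n^{-p}$. Split each schedule into $n$ consecutive batches of $n$ intervals.

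Choose a random cell $Z$ with probability $\lambda(Z)/\lambda(A)$. Then, independently for each $j\in[n]$, choose uniformly an interval in its $j$th batch and an endpoint $r_j$ of that interval. Let $\sigma_j=1$ if this is the endpoint at which the voters of $Z$ hold the larger opinion, and $\sigma_j=-1$ otherwise. With $r_0=0$ we have $r_0\le r_1\le\dots\le r_n$. The random function $\phi_0=\one_Z/\lambda(Z)$ satisfies
\begin{equation}\label{start}
\|\phi_0\|_1=1,\qquad\E\phi_0\le n^p,\qquad2\,\E\big[\sigma_j\langle T_{r_j}\phi_0,g\rangle\big]>\eps\quad\text{for all }j\in[n].
\end{equation}
Indeed, the last expression is the average size of a change in the $j$th batch.

Say that a random function $\rho$ has \emph{stage $i$} if it is determined by $Z$ and the choices in the first $i$ batches. If $\rho$ has stage $i<j$ and $\E|\rho|\le\theta$ almost everywhere, we claim that
\begin{align}
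\big\|\E[T_{r_j-r_i}\rho]\big\|_2^2&\le9M\theta\,\E\|\rho\|_1,\label{E1}\\
\big\|2\,\E[\sigma_jT_{r_j-r_i}\rho]\big\|_2^2&\le\frac{4M\theta}{n}\,\E\|\rho\|_1.\label{E2}
\end{align}
All expectations here are finite sums. For (\ref{E1}), apply Lemma~\ref{dual} to $\E[(T_0-T_{r_j-r_i})\rho]$ and use $\|\E\rho\|_2^2\le\theta\,\E\|\rho\|_1$. For (\ref{E2}), averaging over the choice in batch $j$ gives
\[
2\,\E[\sigma_jT_{r_j-r_i}\rho]=\frac1n\,\E\sum_{[s,t)\text{ in batch }j}\pm(T_{s-r_i}-T_{t-r_i})\rho.
\]
For each outcome the $n$ shifted intervals are disjoint, so Lemma~\ref{dual} applies with $\theta/n$ in place of $\theta$.

\emph{The layers.}
Define $\phi_j=|T_{r_j-r_{j-1}}|\phi_{j-1}$, so that $\phi_j\ge0$ and $\|\phi_j\|_1\le M^j$. The nonrandom function
\[
w=\sum_{j=0}^n(2M)^{-j}\,\E\phi_j
\]
has integral at most $2$. Let $J=3p+2$. For $a\in[J-1]$, the number of disjoint intervals of the form $(\theta/\log n,\theta]$ that fit inside $(n^{(a-1)/3},n^{a/3}]$ tends to infinity. We may therefore choose $\theta_a$ in this range so that
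\begin{equation}\label{gap}
\int_{\{\theta_a/\log n<w\le\theta_a\}}w\longrightarrow0\qquad\text{as }n\to\infty.
\end{equation}
Let $B_1=\{w\le\theta_1\}$, let $B_a=\{\theta_{a-1}<w\le\theta_a\}$ for $1<a<J$, and let $B_J=\{w>\theta_{J-1}\}$. With $\theta_0=1$ we have
\begin{equation}\label{sizes}
\lambda(B_a\cup\dots\cup B_J)\le\frac2{\theta_{a-1}},\qquad\frac{\theta_a}{\theta_{a-1}}\le n^{2/3}\ \ (a<J),\qquad\theta_{J-1}\ge n^p.
\end{equation}

\emph{The layered system.}
Let $X_i$ consist of the sequences, indexed by $n$, of random functions $\rho$ of stage $i$ such that $|\rho|\le C\phi_i$ for some $C$ independent of $n$. Sequences which agree for all large $n$ are identified. Define
\[
\|\rho\|=\Lim_n\E\|\rho\|_1,\qquad\Pi_a\rho=\one_{B_a}\rho,\qquad S_{ji}\rho=T_{r_j-r_i}\rho,
\]
and, on $X_j$ for $j\ge1$,
\[
\ell_j(\rho)=\Lim_n2\,\E\big[\sigma_j\langle\rho,(1-\one_{B_J})g\rangle\big].
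\]
By the definition of $\phi_j$, the map $S_{ji}$ takes $X_i$ into $X_j$. So this is a layered system satisfying (a), and $|\ell_j(\rho)|\le2\|\rho\|$. Each $\rho\in X_i$ satisfies $\E|\rho|\le C(2M)^iw$. Implied constants below may depend on $i$ and on the sequence $\rho$, but not on $n$.

We verify (b). Splitting $\rho$ into layers, and into positive and negative parts, we may assume that $\rho\ge0$ is supported on one $B_a$. There is nothing to prove if $a=J$. Otherwise (\ref{gap}) allows us to discard a vector of seminorm zero and assume that $\rho$ is supported on $\{w\le\theta_a/\log n\}$. By (\ref{E1}) and (\ref{sizes}),
\[
\Big|\E\int_{\{w>\theta_a\}}T_{r_j-r_i}\rho\Big|\le\sqrt{2/\theta_a}\cdot O\Big(\sqrt{\theta_a/\log n}\Big)\longrightarrow0.
\]
Since $T_t$ preserves integrals, the part of $S_{ji}\rho$ on $\{w\le\theta_a\}$ has seminorm at least $\|\rho\|$. By (a), the remaining part has seminorm at most $\eta\|\rho\|$. This is (b).

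For (c) it suffices to show that $\ell_j(\Pi_bS_{ji}\Pi_a\rho)=0$ whenever $b\ge a$. This holds by definition if $b=J$. If $a\le b<J$ then (\ref{E2}) and (\ref{sizes}) give
\[
\Big|2\,\E\big[\sigma_j\langle T_{r_j-r_i}\Pi_a\rho,\one_{B_b}g\rangle\big]\Big|
\le O\Big(\sqrt{\theta_a/n}\Big)\sqrt{2/\theta_{a-1}}=O(n^{-1/6}).
\]

Finally consider $\phi_0\in X_0$. By (\ref{E2}) and (\ref{sizes}), the contribution of $B_J$ to the last expression in (\ref{start}) is $O(n^{-1/2})$. Hence $\ell_j(S_{j0}\phi_0)\ge\eps$ for every $j\ge1$. Lemma~\ref{layers} gives $\eps\le2\eta+930\eta^2$, which is a contradiction.
\end{proof}

\section{Small changes of mind}\label{small}

We now show that the term $2\eta$ in Theorem~\ref{key} cannot be lowered. First we present a lemma which makes the voting model follow a prescribed chain of projections. The passage from orthogonal expansions to operators by means of widely separated eigenvalues is classical; compare Burkholder \cite{Bur}.

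Let $\Omega$ be $[0,1]$ or a finite set with the uniform measure. A \emph{chain} is a sequence of orthogonal projections $I=P_0\ge P_1\ge\cdots$ on $L_2(\Omega)$ which converges strongly to the projection onto the constants, and for which each $P_{j-1}-P_j$ has a bounded integral kernel. A finite list is made into a chain by repeating the projection onto the constants.

\begin{Lemma}\label{realise}
Let $(P_j)$ be a chain, let $\sup_j\|P_jg\|_\infty<\infty$ and let $\delta>0$. There is a kernel (a loopless weighted graph, if $\Omega$ is finite) with the following properties.
\begin{enumerate}
\item[(i)] $T_t=\sum_j\pi_j(t)P_j$ is a convex combination, and $\pi_j(t)\to0$ as $t\to\infty$ for each $j$.
\item[(ii)] There are times $0=t_0<t_1<\cdots$, tending to infinity, with $\|T_{t_j}g-P_jg\|_\infty\le2^{-j}\delta$.
\end{enumerate}
In particular, the amplification is at most $\sup_j\|P_j\|_{\infty\to\infty}$, and every solution converges in $L_2$ to its average.
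\end{Lemma}

\begin{proof}
Let $k_j$ be the integral kernel of $P_{j-1}-P_j$. It is symmetric and its rows have integral zero. Choose $\gamma_1>\gamma_2>\cdots$ tending to $0$ with $\sum_j\gamma_j\|k_j\|_\infty\le1$, and set $W=-\sum_j\gamma_jk_j$. Then $d_W=0$ and $L=\sum_j\gamma_j(P_{j-1}-P_j)$. In the finite case, deleting the loops does not change $L$.

Comparing eigenvalues gives (i) with $\pi_0(t)=e^{-t\gamma_1}$ and $\pi_j(t)=e^{-t\gamma_{j+1}}-e^{-t\gamma_j}$. For $j\ge1$ put $t_j=(\gamma_j\gamma_{j+1})^{-1/2}$. Then $\pi_j(t_j)\to1$ as $\gamma_{j+1}/\gamma_j\to0$, so (ii) holds if the $\gamma_j$ decrease fast enough.
\end{proof}

In the next example a small core of voters is influenced by many outside groups, one after another.

\begin{Example}\label{core}
Let $0<\eps<2\eta$. Fix a positive integer $b$ such that $\eta'=\eta b/(b+\eta^2)$ exceeds $\eps/2$. Given $m\ge1$, let $k=2m+1$. Take copies $0,1,\dots,k$ of the cube $\{-1,1\}^k$, with coordinates $s_1,\dots,s_k$. Place one voter at each point of copy $0$, the core, and $b$ voters at each point of every other copy.

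The first projection in our chain after $I$ averages over the voters at each point. We write a function in its range as $f=(f_0,\dots,f_k)$. Let $E_j$ average further over $s_{j+1},\dots,s_k$ within each copy, and let $D_j=E_j-E_{j-1}$. Since $D_jf$ is half the difference of two averages, $\|D_j\|_{\infty\to\infty}\le1$. Let $Q_jf$ equal $-\eta h$ on the core, $h$ on copy $j$, and $0$ elsewhere, where
\[
h=\frac{D_j(bf_j-\eta f_0)}{b+\eta^2}.
\]
Then $Q_j$ is an orthogonal projection and $Q_j\le D_j$. So $F_j=E_j-Q_j$ is an orthogonal projection, and
\[
I\ge E_k\ge F_k\ge E_{k-1}\ge\dots\ge F_1\ge E_0
\]
defines a chain. Outside copies $0$ and $j$ the operator $F_j$ agrees with $E_j$, while
\begin{align*}
(F_jf)_0&=\Big(E_j-\frac{\eta^2}{b+\eta^2}D_j\Big)f_0+\eta'D_jf_j,\\
(F_jf)_j&=\Big(E_j-\frac{b}{b+\eta^2}D_j\Big)f_j+\frac{\eta}{b+\eta^2}D_jf_0.
\end{align*}
Each bracket is a convex combination of $E_j$ and $E_{j-1}$. Hence $\|F_j\|_{\infty\to\infty}\le1+\eta$.

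Take $g_0=0$ and $g_j=s_j$ for $j\in[k]$. Then $(F_jg)_0=\eta's_j$. For at least half of the core, at least $m$ of the $2m$ pairs $(s_j,s_{j+1})$ have different signs, and each such pair produces a change of $2\eta'>\eps$. Apply Lemma~\ref{realise} with $\delta$ small. We obtain a finite graph which attains consensus from every initial condition, has amplification at most $1+\eta$, and satisfies
\begin{equation}\label{coretail}
\lambda\{N_\eps\ge m\}\ge\frac1{2(1+bk)}\ge\frac1{8bm}
\end{equation}
for an initial condition with $|g|\le1$.\hfill$\diamond$
\end{Example}

By Theorem~\ref{mean}, the sequence $\lambda\{N_\eps\ge m\}$ is summable whenever the amplification is finite. Below the threshold, its decay is subject to no other restriction.

\begin{Theorem}\label{heavy}
Let $0<\eps<2\eta$ and let $(p_m)_{m\ge1}$ be positive, nonincreasing and summable. There are a kernel with $M(W)\le1+\eta$, an initial condition with $|g|\le1$ and a constant $c>0$ such that
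\[
\lambda\{N_\eps\ge m\}\ge c\,p_m\qquad\text{for all }m\ge1.
\]
In particular, $\int N_\eps^p$ can be infinite for all $p>1$ simultaneously.
\end{Theorem}

\begin{proof}
Let $S=\sum_mp_m$ and $a_m=m(p_m-p_{m+1})/S$, so that $\sum_ma_m=1$. Partition $[0,1]$ into intervals of lengths $a_m$, omitting those of length zero. On the $m$th interval place rescaled copies of the pixel kernel and initial condition of Example~\ref{core}, and let $W$ vanish between different intervals.

The dynamics on the $m$th interval are those of the example with $t$ replaced by $a_mt$. This changes neither the amplification nor $N_\eps$. By (\ref{coretail}),
\[
\lambda\{N_\eps\ge m\}\ge\sum_{l\ge m}\frac{a_l}{8bl}=\frac{p_m}{8bS}.
\]
For the last claim take $p_m=1/(m\log^2(m+1))$.
\end{proof}

\begin{Remark}
Fix any $\eta>0$. Inequality (\ref{MSZ}) holds uniformly over kernels with $M(W)\le1+\eta$ if and only if $q=2$. Theorems~\ref{mean} and~\ref{heavy} deal with $q\ge2$. For $q<2$, use the chain of Example~\ref{core} with $b=1$, and take $g_0=s_1+\dots+s_k$ and $g_j=0$ for $j\in[k]$. Along the chain, every voter outside the core moves by $\eta/(1+\eta^2)$, whereas $\|g\|_q^q\le k^{q/2}/(k+1)\to0$. For related divergence phenomena below $L_2$, see Olevskii \cite{Ole}.
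\end{Remark}

\section{Extension: large and infinite amplification}\label{ext}

So far our examples have had a prescribed bound $1+\eta$ on their amplification. In this section we show that the factor $M(W)$ in Theorem~\ref{mean} has the correct order, and that the theorem has no analogue for a single bounded solution. Both facts come from a cyclic version of the Hilbert matrix construction of Menshov's example \cite{Men,KS}.

\begin{Example}\label{block}
Let $m$ be a positive multiple of $4$. For $l\in\mathbb Z_m$ put $\vartheta_l=\pi(l+\frac12)/m$ and $c(l)=\frac1m\cot\vartheta_l$. Since $c(m-1-l)=-c(l)$, the function $G(x)=\sum_{l=0}^{x-1}c(l)$ is well defined on $\mathbb Z_m$. Its minimum is $G(0)=0$ and its maximum is
\[
K=G(m/2)=\pi^{-1}\log m+O(1).
\]
Also $\sum_l|c(l)|=2K$, and $G(x)\ge K-\frac14$ for $m/4\le x\le3m/4$.

For $1\le q<m$ we have $\sum_lc(l)\cos2q\vartheta_l=0$ by symmetry. The identity
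\[
\cot\vartheta\,\sin2q\vartheta=1+2\sum_{i=1}^{q-1}\cos2i\vartheta+\cos2q\vartheta
\]
gives $\sum_lc(l)\sin2q\vartheta_l=1$. Thus the discrete Fourier transform of $c$ vanishes at $0$ and has modulus $1$ elsewhere, so $\sum_xc(x-i)c(x-j)=\delta_{ij}-1/m$.

On the uniform probability space $\Omega_m=\mathbb Z_m\times\{-1,1\}$ define $f_i(x,s)=c(x-i)+s/m$ for $i\in[m]$. These functions are orthogonal, have mean zero and squared norm $1/m$, and sum to the coordinate function $s$. For $0\le j\le m$, the orthogonal projection $Q_j$ onto the span of $f_1,\dots,f_j$ therefore satisfies
\begin{equation}\label{path}
(Q_js)(x,s)=G(x)-G(x-j)+\frac{js}{m},\qquad\|Q_j\|_{\infty\to\infty}\le(2K+1)^2.
\end{equation}
The norm bound follows from $\sum_i|f_i|\le2K+1$ and $m\|f_i\|_1\le2K+1$. At every point, the values of $Q_js$ span an interval of length at least $K-1$ as $j$ varies.\hfill$\diamond$
\end{Example}

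Consider a finite or infinite product $\Omega_{m_1}\times\Omega_{m_2}\times\cdots$ with coordinates $(x_k,s_k)$. An infinite product is identified with $[0,1]$ by digit expansions. Let $E_k$ be conditional expectation given the first $k$ factors, and let $Q_j^{(k)}$ be $Q_j$ acting on the $k$th factor. The orthogonal projections $R_{k,j}=E_{k-1}+Q_j^{(k)}E_k$ satisfy
\[
E_{k-1}=R_{k,0}\le R_{k,1}\le\dots\le R_{k,m_k}\le E_k.
\]
If $g=\sum_kb_ks_k$, where $b_k$ depends only on the first $k-1$ factors, then
\begin{equation}\label{product}
R_{k,j}\,g=\sum_{i<k}b_is_i+b_kQ_j^{(k)}s_k.
\end{equation}

\begin{Proposition}
There is an absolute constant $c_0>0$ with the following property. For all $M\ge1$ and $0<\eps\le\frac12$ there are a finite graph with amplification at most $M$ and an initial condition with $|g|\le1$ such that $\int N_\eps\ge c_0M/\eps^2$.
\end{Proposition}

\begin{proof}
Take a finite product of copies of $\Omega_m$. If $M$ exceeds a suitable absolute constant, choose $m$ so that $1+(2K+1)^2\le M$ and $H:=K-1\ge\max(1,\sqrt M/4)$. Use the chain formed by the $E_k$ and $R_{k,j}$ in decreasing order. For smaller $M$ take $m=4$, use only the $E_k$, and put $H=1$. In both cases the projections have norm at most $M$ on $L_\infty$, and $H^2/M$ is bounded below by an absolute constant.

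Let $a=2\eps/H\le1$ and $h=\lfloor1/a\rfloor$. Let $b_k=a$ if the random walk with steps $s_1,\dots,s_{k-1}$ has not yet reached $\pm h$, and $b_k=0$ otherwise. Then $|g|\le1$. By (\ref{path}) and (\ref{product}), each $k$ with $b_k\ne0$ contributes a change of at least $aH=2\eps$ along the chain. The walk has expected exit time $h^2$. So, with enough factors, the average number of such $k$ is at least $h^2/2\ge H^2/(32\eps^2)$. Now apply Lemma~\ref{realise} with $\delta<\eps/2$.
\end{proof}

Recall that a kernel is \emph{connected} if there is no set $S$ with $0<\lambda(S)<1$ such that $W=0$ almost everywhere on $S\times([0,1]\setminus S)$.

\begin{Theorem}\label{never}
For every $\delta>0$ there are a connected kernel and an initial condition with $|g|\le\delta$ such that the solution is bounded and tends to $0$ in $L_2$, while
\[
\limsup_{t\to\infty}u(x,t)=1\quad\text{and}\quad\liminf_{t\to\infty}u(x,t)=-1\qquad\text{for almost every }x.
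\]
\end{Theorem}

\begin{proof}
Take an infinite product, and write $G_k,K_k$ for the objects of Example~\ref{block} in its $k$th factor. Choose $m_k$ so that $K_k\ge2^k/\delta$, and let $g=\sum_{k\ge1}(-1)^ks_k/K_k$. Then $|g|\le\delta$ and $\int g=0$. In lexicographic order, the projections $P_{k,j}=I-R_{k,j}+E_0$ form a chain. By (\ref{path}) and (\ref{product}),
\begin{equation}\label{swing}
P_{k,j}\,g=(-1)^{k+1}\,\frac{G_k(x_k)-G_k(x_k-j)}{K_k}+O(2^{-k}\delta),
\end{equation}
uniformly in $j$ and in the voter. The fraction has absolute value at most $1$, so Lemma~\ref{realise} applies.

By part (i) of that lemma the solution is bounded, tends to $0$ in $L_2$, and satisfies $\limsup_t\|T_tg\|_\infty\le1$. By continuity in $t$, almost every $x$ satisfies $|u(x,t)|\le\|T_tg\|_\infty$ for all $t$. The only stationary solutions are constant, so the kernel is connected.

The events $\{m_k/4\le x_k\le3m_k/4\}$ are independent and have probability at least $\frac12$. Almost every voter therefore lies in infinitely many of them with $k$ even, and in infinitely many with $k$ odd. For such $k$, taking $j=x_k$ in (\ref{swing}) gives the value $(-1)^{k+1}+o(1)$. Part (ii) of the lemma completes the proof.
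\end{proof}

Theorem~\ref{never} is a counterexample to \cite[Proposition 5.7 and Remark 5.8]{Lee}. The proof given there replaces a conditional expectation by an unconditional one. The application to twin-sets in \cite[Lemma 6.6]{Lee} concerns only voters of nonzero degree, and we finish by showing that these voters do settle.

\begin{Proposition}
If $u$ is a bounded solution of (\ref{IVP}) then it converges in $L_2$, and $u(x,t)$ converges for almost every $x$ with $d_W(x)\ne0$.
\end{Proposition}

\begin{proof}
Since $\|T_tg\|_2$ is bounded, the spectral measure of $g$ with respect to $L$ is carried by $[0,\infty)$. Hence $T_tg$ converges in $L_2$, and $h(t)=\int_0^1W(x,y)u(y,t)\,dy$ has a limit $h_\infty$ for each $x$. Writing $d=d_W(x)$, the function $z(t)=u(x,t)$ solves $z'=-dz+h$ and is bounded for almost every $x$. If $d>0$ then $z(t)=e^{-dt}z(0)+\int_0^te^{-d(t-s)}h(s)\,ds$. If $d<0$ then the only bounded solution is $z(t)=-\int_t^\infty e^{-d(t-s)}h(s)\,ds$. In both cases $z(t)\to h_\infty/d$.
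\end{proof}

\begin{thebibliography}{99}

\bibitem{BPS} B. Bonnet, N. Pouradier Duteil and M. Sigalotti, Consensus formation in first-order graphon models with time-varying topologies, arXiv:2111.03900.

\bibitem{Bou} J. Bourgain, Pointwise ergodic theorems for arithmetic sets, \emph{Publ. Math. IH\'ES} \textbf{69} (1989), 5--45.

\bibitem{Bur} D. L. Burkholder, Semi-Gaussian subspaces, \emph{Trans. Amer. Math. Soc.} \textbf{104} (1962), 123--131.

\bibitem{CK} R. V. Chacon and U. Krengel, Linear modulus of a linear operator, \emph{Proc. Amer. Math. Soc.} \textbf{15} (1964), 553--559.

\bibitem{Dun} R. Duncan, Pointwise convergence theorems for self-adjoint and unitary contractions, \emph{Ann. Probab.} \textbf{5} (1977), 622--626.

\bibitem{Kac} S. Kaczmarz, Sur la convergence et la sommabilit\'e des d\'eveloppements orthogonaux, \emph{Studia Math.} \textbf{1} (1929), 87--121.

\bibitem{KS} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}, American Mathematical Society, 1989.

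\bibitem{LMWW} B. Langowski, M. Mirek, J. Wright and B. Wr\'obel, Duality in harmonic analysis and beyond, arXiv:2610.29803.

\bibitem{Lee} B. E. Lee, Consensus and voting on large graphs: an application of graph limit theory, arXiv:1603.06385.

\bibitem{LX} C. Le Merdy and Q. Xu, Strong $q$-variation inequalities for analytic semigroups, arXiv:1103.2874.

\bibitem{Med} G. S. Medvedev, The nonlinear heat equation on dense graphs and graph limits, \emph{SIAM J. Math. Anal.} \textbf{46} (2014), 2743--2766.

\bibitem{Men} D. Menchoff, Sur les s\'eries de fonctions orthogonales, \emph{Fund. Math.} \textbf{4} (1923), 82--105.

\bibitem{MSZ} M. Mirek, E. M. Stein and P. Zorin-Kranich, Jump inequalities via real interpolation, arXiv:1808.04592.

\bibitem{Ole} A. M. Olevskii, \emph{Fourier Series with Respect to General Orthogonal Systems}, Springer, 1975.

\bibitem{PX} G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series, \emph{Probab. Theory Related Fields} \textbf{77} (1988), 497--514.

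\bibitem{PGF} R. Prisant, F. Garin and P. Frasca, Opinion dynamics on signed graphs and graphons, arXiv:2505.04472.

\bibitem{SAB} G. Shi, C. Altafini and J. S. Baras, Dynamics over signed networks, arXiv:1706.03362.

\end{thebibliography}

\end{document}
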